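# Graph combinatorics and the limits of edge-level network inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider edge-level inference for a latent subnetwork with at most $m$ edges. The subnetwork may have any known distribution, and the edge variables may follow any known model with a log-supermodular likelihood. This covers independent edges with general distributions, and Gaussian edges with nonnegative effects and nonnegative partial correlations. We show that the recoverable edges form a *core*: the subgraph of the true subnetwork that maximizes likelihood times combinatorial probability. An $\ell_0$ regularized estimator finds the core, and no procedure reporting $O(m)$ edges finds more. Both statements allow a bounded shift in the log-likelihood per edge and an arbitrarily small fraction of $m$ exceptional edges. For independent Gaussian edges and any topology on $n$ nodes with maximum degree $n^{o(1)}$, we obtain explicit edge-specific recovery thresholds. They apply when the total squared signal is at least of order $v\log n$, where $v$ is the number of subnetwork nodes. If the average degree is also bounded, we determine the cost of not knowing the topology: the minimax excess error, integrated over signal strength, is the logarithm of the number of possible topologies, up to $o(v\log n)$. The estimators use exhaustive search.

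*Keywords:* combinatorics, network topology, $\ell_0$ norm regularization, planted subgraph, submodularity

## 1 Introduction

Group-level network studies associate a phenotype with thousands of edge variables at once. The affected edges are expected to form organized structures, such as communities, multipartite subgraphs and rich clubs. Chen, Wu and Hong (2019) argue that the small combinatorial probability of these structures allows false positives and false negatives to be reduced together. Their edge-level guarantee takes the subnetwork as given. It leaves open which edges become recoverable because of topology, at what signal strength, and how much is lost when the topology is latent.

For $m$ scattered signals among $N\gg m$ independent Gaussian variables, the recovery boundary is $\sqrt{2\log(N/m)}$ (Abraham et al., 2024). Jin et al. (2014) study scattered signals under dependence. Sharp results are also available for particular structures, including communities (Hajek et al., 2017), nearest neighbor graphs (Ding et al., 2021) and block models (Rebafka et al., 2022).

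General topologies have mainly been studied as binary graphs planted in Erdős–Rényi noise (Mossel et al., 2023; Huleihel, 2026). The closest work is Lee et al. (2025). In that model they determine the limiting mean squared error for a fixed graph with $m\gg v\log v$ edges on $v$ nodes. They also describe the minimax error for general set families, up to a constant factor in the noise density. For weighted edges, Hou and Liu (2026) obtain almost exact recovery thresholds under a uniform sparsity condition. Under that condition Gaussian recovery is all or nothing.

In this article we identify the recoverable edges themselves, allowing one part of a subnetwork to be recoverable while another is not.

* Theorem 1 is a finite-sample result for every subnetwork distribution and every log-supermodular likelihood. It requires no symmetry, balance or independence. It is informative when the log-likelihood per edge is large.
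* Theorem 2 gives explicit thresholds for independent Gaussian edges and graphs of subpolynomial maximum degree. It includes spanning sparse graphs, and dense subnetworks whose individual effects tend to zero.
* Theorem 3 determines the cost of an unknown topology in the setting of Theorem 2 when the average degree is bounded.

Our comparison of planted and null likelihoods, and the device of summing over all subsets of the planted set, follow proofs of the spread lemma (Frankston et al., 2021; Mossel et al., 2022). The estimator is a complexity penalized likelihood in the sense of Barron and Cover (1991). The additional ingredient is that combinatorial probabilities are approximately log-supermodular on the subsets of a typical subnetwork, whatever its distribution. This turns a statement about likelihoods into one about edges.

## 2 Methods

### 2.1 Background

Let $E$ be the set of pairs of $n$ nodes. We identify a graph with its edge set. The latent subnetwork $H^*\subseteq E$ has an arbitrary distribution $\Pi$, with $|H^*|\le m$. Given $H^*=A$, the data $Y$ have law $P_A$. A procedure is a possibly randomized edge set $R=R(Y)$, which may depend on $\Pi$ and the model.

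For every $A\subseteq E$, we assume that $P_A$ has a density $p_A$ with respect to $P_\emptyset$. We require that $p_A(y)>0$ imply $p_F(y)>0$ for $F\subseteq A$, and that

$$p_A(y)\,p_{A'}(y)\le p_{A\cup A'}(y)\,p_{A\cap A'}(y). \tag{1}$$

Write $L(A)=\log p_A(Y)$. There are two main examples.

*Independent edges.* Suppose $Y_e$ has law $P_e$ inside the subnetwork and $Q_e$ outside, with $P_e\ll Q_e$. Then (1) holds with equality. The laws may be binary or continuous. They may also be mixtures, which allows null edges inside the subnetwork and scattered non-null edges outside it.

*Dependent Gaussian edges.* Let $\beta\in[0,\infty)^E$, and let $\beta_A$ equal $\beta$ on $A$ and zero elsewhere. Suppose

$$Y=\beta_{H^*}+\xi,\qquad \xi\sim N(0,\Omega^{-1}),\qquad \Omega_{ee'}\le0\quad(e\ne e'), \tag{2}$$

with $\xi$ independent of $H^*$. Then $L(A)=\beta_A^\top\Omega Y-\frac12\beta_A^\top\Omega\beta_A$ has nonnegative pairwise interactions, so (1) holds. Examples include blocks with positive equicorrelation and conditional autoregressions with nonnegative coefficients.

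*Combinatorial probability.* Define
$$q(F)=\Pi\{G:F\subseteq G\}.$$
Let $N(F)$ be the number of copies of $F$ in the complete graph, and $N(F,H)$ the number in $H$. If $H^*$ is a uniformly placed copy of $H$, double counting gives $q(F)=N(F,H)/N(F)$.

### 2.2 Detecting the core via $\ell_0$ norm regularization

We score an edge set by $\Psi(G)=L(G)+\log q(G)$, with $\log 0=-\infty$. For a tuning parameter $\eta>0$, the estimator is

$$\hat G\in\arg\max_{G\subseteq E}\ \{\Psi(G)-\eta|G|\}. \tag{3}$$

Its target is defined by the same optimization inside the true subnetwork. The *core at level* $t$ is any

$$K_t\in\arg\max_{F\subseteq H^*}\ \{\Psi(F)+t|F|\}.$$

**Theorem 1** (Recoverable edges). *Under the assumptions of Section 2.1, the following hold for all $\eta>0$ and $B\ge m$.*

*(a) With probability at least $1-3e^{-B}$,*
$$|\hat G\setminus H^*|+|K_{-2\eta}\setminus\hat G|\le 6B/\eta .$$

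*(b) Every procedure $R$ satisfies*
$$\mathbb E\,|R\cap(H^*\setminus K_\eta)|\le\sqrt{8B\,\mathbb E|R|/\eta}+3me^{-B}.$$

*(c) With probability at least $1-3e^{-B}$, the network-level likelihood ratio $\Lambda=\sum_G\Pi(G)p_G(Y)$ satisfies $|\log\Lambda-\Psi(K_0)|\le3B$.*

Take $B=m+\log(1/\delta)$, and take $\eta$ to be a sufficiently large constant depending on $\delta$. For procedures reporting $O(m)$ edges, the errors in (a) and (b) are then $O(\delta m)$. The two bounds concern cores whose definitions differ by $3\eta$ per edge. This is a bounded shift, whereas the log-likelihood per edge is typically of order $\log n$ for sparse subnetworks.

We prove the theorem through two lemmas, which are also used later. The first is deterministic.

**Lemma 1.** *Fix $H^*$, a family $\mathcal G$ of edge sets, and numbers $B,\eta,\Lambda>0$ and $\zeta\ge0$. Let $\Psi$ be any function from edge sets to $[-\infty,\infty)$ that is finite on subsets of $H^*$. Let $\psi$ be a real function on subsets of $H^*$, with $|\psi-\Psi|\le\zeta$ on $\{G\cap H^*:G\in\mathcal G\}$. Let $K_t$ maximize $\psi_t(F)=\psi(F)+t|F|$. Suppose that $K_0,K_{-\eta}\in\mathcal G$ and*

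* *(C1)* $\ \sum_{G\in\mathcal G}e^{\Psi(G)-\Psi(G\cap H^*)}\le e^{3B}$;
* *(C2)* $\ \sum_{G\in\mathcal G}e^{\Psi(G)}\le e^{2B}\Lambda$;
* *(C3)* $\ \psi(A)+\psi(A')\le\psi(A\cup A')+\psi(A\cap A')+3B$ *for all* $A,A'\subseteq H^*$.

*Then every maximizer $\hat G$ of $\Psi(G)-\eta|G|$ over $\mathcal G$ satisfies*
$$|\hat G\setminus H^*|+|K_{-2\eta}\setminus\hat G|\le(6B+2\zeta)/\eta. \tag{4}$$
*Every probability distribution $\nu$ on $\mathcal G$ with $\nu(G)\le e^{\Psi(G)}/\Lambda$ satisfies*
$$\sum_G\nu(G)\,|G\cap(H^*\setminus K_\eta)|\le(8B+2\zeta)/\eta. \tag{5}$$

*Proof.* Condition (C3) also holds for each $\psi_t$. Fix $F\subseteq H^*$. For $K=K_{t+\eta}$, optimality gives $\psi_t(F\cup K)-\psi_t(K)\le-\eta|F\setminus K|$. For $K=K_{t-\eta}$, it gives $\psi_t(F\cap K)-\psi_t(K)\le-\eta|K\setminus F|$. Applying (C3) to $F$ and $K$ in each case yields

$$\eta\max\{|F\setminus K_{t+\eta}|,\ |K_{t-\eta}\setminus F|\}\le\max\psi_t-\psi_t(F)+3B. \tag{6}$$

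Now put $F=\hat G\cap H^*$. By (C1), $\Psi(\hat G)\le\Psi(F)+3B$. Comparing $\hat G$ with $K_{-\eta}$ gives
$$\max\psi_{-\eta}-\zeta\le\Psi(\hat G)-\eta|\hat G|\le\psi_{-\eta}(F)+\zeta+3B-\eta|\hat G\setminus H^*|.$$
Together with (6) at $t=-\eta$, this proves (4).

By (C2), $e^{\Psi(K_0)}\le e^{2B}\Lambda$. Hence (C1) implies
$$\sum_G\nu(G)e^{\Psi(K_0)-\Psi(G\cap H^*)}\le e^{5B}.$$
Jensen's inequality gives $\sum_G\nu(G)\{\psi(K_0)-\psi(G\cap H^*)\}\le5B+2\zeta$. Then (6) at $t=0$ proves (5). $\square$

**Lemma 2.** *Let $\pi_e=\mathbb P(e\in H^*\mid Y)$, and let $U\subseteq H^*$ be a random set. If $\sum_{e\in U}\pi_e\le x$ with probability at least $1-\delta$, then every procedure satisfies*
$$\mathbb E|R\cap U|\le\sqrt{x\,\mathbb E|R|}+\delta m.$$

*Proof.* Almost surely $\pi_e>0$ on $H^*$. Conditioning on $Y$ and $R$ gives $\mathbb E\sum_{e\in R\cap H^*}\pi_e^{-1}\le\mathbb E|R|$. On the stated event, the Cauchy–Schwarz inequality gives $|R\cap U|^2\le x\sum_{e\in R\cap H^*}\pi_e^{-1}$. Take square roots and expectations, using $|U|\le m$ off the event. $\square$

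*Proof of Theorem 1.* We apply Lemma 1 with $\mathcal G$ the family of all edge sets, $\psi=\Psi$ and $\zeta=0$. Almost surely $\Psi$ is finite on subsets of $H^*$. A set of size at most $m$ has at most $2^{m-|F|}$ subsets containing $F$. Therefore

$$\sum_{G\supseteq F}q(G)\le2^{m-|F|}q(F). \tag{7}$$

For (C1), assumption (1) gives
$$\mathbb E\left[\frac{p_G(Y)}{p_{G\cap H^*}(Y)}\,\Big|\,H^*\right]\le\int p_{G\cup H^*}\,dP_\emptyset=1.$$
Grouping terms by $F=G\cap H^*$ and using (7), the sum in (C1) has conditional expectation at most $\sum_{F\subseteq H^*}2^{m-|F|}\le3^m$.

For (C2), $\Lambda$ is the density of $Y$ with respect to $P_\emptyset$. Thus
$$\mathbb E\Big[\Lambda^{-1}\sum_Ge^{\Psi(G)}\Big]\le\sum_Gq(G)\le2^m.$$

For (C3), $L$ is supermodular, so only $\log q$ needs attention. The probability that both $A$ and $A'$ lie in $H^*$ is $q(A\cup A')$. Grouping by $F=A\cap A'$ and using (7),

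$$\begin{aligned}
\mathbb E\sum_{A,A'\subseteq H^*}\frac{q(A)q(A')}{q(A\cup A')q(A\cap A')}
&\le\sum_{F:\,q(F)>0}\frac1{q(F)}\Big(\sum_{A\supseteq F}q(A)\Big)^2\\
&\le\sum_F4^{m-|F|}q(F)=4^m\,\mathbb E(5/4)^{|H^*|}\le5^m .
\end{aligned}$$

Condition (C3) holds whenever the sum on the left is at most $e^{3B}$. Since $3^m\le5^m\le e^{2B}$ and $2^m\le e^B$, Markov's inequality shows that each condition fails with probability at most $e^{-B}$.

Part (a) now follows from (4). The posterior $\nu(G)=\Pi(G)p_G(Y)/\Lambda$ is at most $e^{\Psi(G)}/\Lambda$, because $\Pi(G)\le q(G)$. So (5) gives $\sum_{e\in H^*\setminus K_\eta}\pi_e\le8B/\eta$, and Lemma 2 proves (b). Finally, (C1) and (C2) give
$$e^{\Psi(K_0)-2B}\le\Lambda\le\sum_Ge^{\Psi(G)}\le e^{\Psi(K_0)+3B},$$
which proves (c). $\square$

*A core that does not depend on the noise.* In model (2), let $J_t$ be a minimizer over $F\subseteq H^*$ of
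$$\tfrac12\,\beta_{H^*\setminus F}^\top\,\Omega\,\beta_{H^*\setminus F}-\log q(F)-t|F|.$$
This balances the signal left out against the cost of locating the edges retained.

**Corollary 1.** *Consider any sequence of models (2) and distributions $\Pi$. Put $s=\max_e\beta_e^2\Omega_{ee}$. If $\eta/(1+\sqrt s)\to\infty$, then*
$$\mathbb E|H^*\setminus J_\eta|-o(m)\ \le\ \inf_R\mathbb E|R\,\triangle\,H^*|\ \le\ \mathbb E|H^*\setminus J_{-2\eta}|+o(m).$$

The proof is in A1. When $\Omega=I$ and $\beta_e=\mu\to\infty$, we can take $\mu\ll\eta\ll\mu^2$. The two bounds are then the same curve evaluated at signal strengths $(1\pm o(1))\mu^2$.

### 2.3 Graph combinatorics for edge-level thresholds

From now on,
$$Y_e=\mu\,\mathbf 1\{e\in H^*\}+Z_e,\qquad Z_e\overset{\text{iid}}\sim N(0,1),\qquad\kappa=\mu^2/2,$$
and $H^*$ is a uniformly placed copy of a graph $H$. The topology $H$ belongs to a class $\mathcal C$ of pairwise nonisomorphic graphs. Each member has at most $v$ nonisolated nodes, at most $m$ edges and maximum degree at most $\Delta$, where $2\le v\le n$ and $\Delta\ge1$. A known topology corresponds to $\mathcal C=\{H\}$. All quantities may depend on $n$.

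#### 2.3.1 Edge loads

Let $u(F)$ be the number of nodes covered by $F$, and $c(F)$ the number of connected components on those nodes. Define
$$f(F)=u(F)\log n-c(F)\log v,\qquad D=2v\big(\log(2\Delta)+\sqrt{\log v}\big).$$

**Lemma 3.** *Let $G$ and $H$ each have at most $v$ nonisolated nodes and maximum degree at most $\Delta$.*

*(a) The copies of $G$ have at most $e^D$ distinct intersections with $H$. In particular, $N(G,H)\le e^D$.*

*(b) $|\log N(G)-f(G)|\le D$.*

The proof is in A2. When $v=n$, we have $f(F)=(n-C)\log n$, where $C$ is the number of clusters including singletons. The number of clusters, which indexes the shrinkage path of Chen et al. (2019), therefore measures the combinatorial cost in this case.

We can write $f=u\log(n/v)+(u-c)\log v$. Here $u$ is a coverage function and $u-c$ is the rank function of the graphic matroid, so $f$ is submodular. It follows that $\kappa|F|-f(F)$ has a unique largest maximizer $K(\kappa)\subseteq H$, which increases with $\kappa$. We define the *load* of an edge by
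$$\ell_e=\min\{\kappa\ge0:e\in K(\kappa)\}.$$
This is the principal partition of $f$ (Fujishige, 1980; see Catlin et al., 1992, for the graphic matroid). Loads are invariant under isomorphism, so they are defined on $H^*$ as well.

The function $\kappa\mapsto\max_F\{\kappa|F|-f(F)\}$ vanishes at zero, has right derivative $|K(\kappa)|$, and eventually equals $\kappa|H|-f(H)$. Hence

$$\sum_{e\in H}\ell_e=\int_0^\infty\#\{e\in H:\ell_e>\kappa\}\,d\kappa=f(H). \tag{8}$$

Fix $\varepsilon\in(0,1)$. The *templates* are the members of $\mathcal C$ and their subgraphs $K(\kappa)$ and $K((1-\varepsilon/2)\kappa)$. Our estimator is

$$\hat G\in\arg\max_{G\text{ a copy of a template}}\ \{L(G)-\log N(G)-\tfrac12\varepsilon\kappa|G|\}. \tag{9}$$

**Theorem 2** (Threshold for each edge). *Suppose that, as $n\to\infty$,*
$$\log\Delta=o(\log n),\qquad v\log n=O(m\kappa),\qquad\log|\mathcal C|=o(m\kappa).$$
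*Then the following hold uniformly over $H\in\mathcal C$.*

*(a) In expectation, the estimator (9) has $o(m)$ false positives and misses $o(m)$ edges with $\ell_e\le(1-\varepsilon)\kappa$.*

*(b) In expectation, every procedure with $\mathbb E|R|=O(m)$ finds only $o(m)$ edges with $\ell_e>(1+\varepsilon)\kappa$, even if it knows $H$.*

The proof is in A3. Apart from $o(m)$ exceptions, edge $e$ becomes recoverable at $\mu^2=2\ell_e$. The theorem does not require $\mu\to\infty$.

#### 2.3.2 The cost of a latent topology

A topology-blind procedure is a family $R=(R_\kappa)_{\kappa>0}$ that may use $\mathcal C$ and $\kappa$, but not $H$. We compare its error with the curve supplied by Theorem 2:

$$\operatorname{Reg}(\mathcal C)=\inf_R\max_{H\in\mathcal C}\int_0^\infty\Big(\mathbb E_{H,\kappa}|R_\kappa\,\triangle\,H^*|-\#\{e\in H:\ell_e>\kappa\}\Big)\,d\kappa .$$

We say that *adaptation is free* if, for every fixed $r>0$ and $\varepsilon\in(0,1)$, some topology-blind procedure satisfies the conclusion of Theorem 2(a) at $\kappa=r\log n$, uniformly over $\mathcal C$.

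**Theorem 3** (Cost of adaptation). *Suppose that $\log\Delta=o(\log n)$ and $m\asymp v$. Then*
$$\operatorname{Reg}(\mathcal C)=\log|\mathcal C|+o(v\log n).$$
*Moreover, adaptation is free if and only if $\log|\mathcal C|=o(v\log n)$.*

The proof is in A4.

## 3 Examples

### 3.1 Homogeneous topologies

In an edge-transitive graph all loads are equal, so (8) gives $\ell_e=f(H)/|H|$. In a spanning tree, $f(F)=|F|\log n$. Table 1 lists the resulting thresholds.

Table 1: First-order recovery thresholds, with maximum degree $n^{o(1)}$ in every row.

| Topology | Threshold for $\mu^2$ |
|---|---|
| $m$ disjoint edges | $2\log(n^2/(2m))$ |
| Spanning tree | $2\log n$ |
| Spanning connected edge-transitive graph of degree $d$ | $4\log n/d$ |
| Disjoint $k$-cliques covering all nodes | $4\log n/k$ |
| One $k$-clique | $4\log n/(k-1)$ |
| One complete bipartite graph $K_{a,b}$ | $2(1/a+1/b)\log n$ |

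The first row is the usual threshold for scattered signals. The second shows that connectedness alone gives no first-order gain over that threshold.

### 3.2 A rich club

Take a $k$-clique and attach each peripheral node to $d\le(k-1)/3$ of its nodes, with $v=n^{o(1)}$ nodes in total. Removing a peripheral node from a subgraph lowers $f$ by at least $\log(n/v)$ and removes at most $d$ edges. Adding it to the full clique raises $f$ by $\log n$.

The clique edges therefore have threshold $\mu^2\sim4\log n/(k-1)$, and the peripheral edges have threshold $\mu^2\sim2\log n/d$. Suppose that both groups contain a positive fraction of the edges and $d\asymp k$. Between these thresholds, almost all of the club can be recovered, while almost none of its peripheral connections can.

### 3.3 Unknown topologies

There are $e^{O(v)}$ unlabeled planar graphs on $v$ nodes. The same bound holds for disjoint unions of complete multipartite graphs, which include unions of cliques. Under the first two conditions of Theorem 2, membership in either class is as useful, to first order, as knowledge of the exact topology.

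For 3-regular graphs on all $n$ nodes, $\log|\mathcal C|\sim\frac12n\log n$ (Bollobás, 1982). By Theorem 3, adaptation is not free, and its integrated cost is $(\frac12+o(1))n\log n$.

## 4 Discussion

The results give a precise form to the principle that combinatorial rarity supports network inference. The principle operates on subgraphs of the true subnetwork. By Theorem 1(c), strong network-level evidence is accounted for by the core. It does not imply that the remaining edges can be located.

There are four limitations. The estimators may take exponential time and use a known noise model and effect size. Dependence is covered only under (1). Theorem 1 is not sharp when the log-likelihood per edge is bounded, and Theorem 2 reaches that regime only for subpolynomial degrees. Finally, the error bounds concern all but a small fraction of edges, so they do not address exact recovery.

## SUPPLEMENTARY MATERIALS

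### A1. Proof of Corollary 1

For $F\subseteq H^*$, put
$$\psi(F)=\Psi(F)-\beta_F^\top\Omega\xi=\tfrac12\beta_{H^*}^\top\Omega\beta_{H^*}-\tfrac12\beta_{H^*\setminus F}^\top\Omega\beta_{H^*\setminus F}+\log q(F).$$
Then $J_t$ maximizes $\psi_t$. The difference $\Psi-\psi$ is additive over edges, so it does not affect (C3). Its absolute value is at most $\zeta=\sum_{e\in H^*}\beta_e|(\Omega\xi)_e|$. Since $(\Omega\xi)_e$ has variance $\Omega_{ee}$, we have $\mathbb E\zeta\le m\sqrt s$.

Take $B=m\sqrt{\eta(1+\sqrt s)}$. Then $B/m\to\infty$, $B=o(m\eta)$ and $\mathbb P(\zeta>B)\to0$. By the proof of Theorem 1, Lemma 1 applies with probability tending to one, and the right sides of (4) and (5) are $o(m)$.

Since $|\hat G|\le m$, (4) gives the upper bound in expectation. An optimal procedure has risk at most $m$, and hence $\mathbb E|R|\le2m$. By (5) and Lemma 2, it finds only $o(m)$ edges of $H^*\setminus J_\eta$ in expectation. This gives the lower bound. $\square$

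### A2. Proof of Lemma 3

Put $b=\sqrt{\log v}$. Call a component *small* if it has at most $b$ nodes, and *large* otherwise. There are at most $v/b$ large components.

*Part (a).* We encode $F=H\cap\sigma G$, where $\sigma$ is a node permutation. Choose a rooted spanning tree in each component of $F$. For each node of $H$, record its parent, or that it is a root, or that it is not covered by $F$. There are at most $(\Delta+2)^v$ records, and a record determines the node sets of the components.

For a small component with $j$ nodes, record its edges in at most $2^{j^2/2}\le2^{bj/2}$ ways. For a large component, record $\sigma^{-1}$ on its nodes. The root has at most $v$ possible images in $G$, and every other node has at most $\Delta$ possible images given its parent's image. These images determine which edges of $H$ within the component belong to $\sigma G$.

The number of intersections is therefore at most
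$$(\Delta+2)^v\,2^{bv/2}\,v^{v/b}\,\Delta^v\le(4\Delta^2)^ve^{2bv}=e^D.$$
Each copy of $G$ inside $H$ is one of these intersections.

*Part (b).* Write $u=u(G)$ and $c=c(G)$. Let $a$ be the number of automorphisms of $G$ on its nonisolated nodes. Then
$$N(G)=\frac{n(n-1)\cdots(n-u+1)}a,$$
and the numerator lies between $(n/e)^u$ and $n^u$. Mapping a rooted spanning forest one node at a time gives $a\le v^c\Delta^u$. Thus
$$\log N(G)\ge f(G)-v(1+\log\Delta)\ge f(G)-D.$$

For the other direction, suppose the $i$th isomorphism type of small component has $j_i$ nodes and occurs $c_i$ times. Then $a\ge\prod_ic_i!$. Use $k!\ge x^ke^{-x}$ with $x_i=v2^{-j_i^2}$. There are at most $2^{j(j-1)/2}$ types on $j$ nodes, so $\sum_ix_i\le v$. Also $\sum_ic_ij_i^2\le bv$ and $\sum_ic_i\ge c-v/b$. Hence
$$\log a\ge\Big(\sum_ic_i\Big)\log v-bv-v\ge c\log v-2bv-v.$$
This gives $\log N(G)\le f(G)+D$. $\square$

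### A3. Proof of Theorem 2

There are at most $3|\mathcal C|$ templates up to isomorphism. Let $\mathcal G$ consist of all their copies. The assumptions give $D=o(m\kappa)$ and $m\kappa\to\infty$. Choose
$$B\ge\log(3|\mathcal C|)+D,\qquad B\to\infty,\qquad B=o(m\kappa).$$
Fix $H\in\mathcal C$. We apply Lemma 1 with
$$\Psi(G)=L(G)-\log N(G),\qquad\psi(F)=\kappa|F|-f(F),\qquad\eta=\varepsilon\kappa/2.$$
We take $K_t=K(\kappa+t)$, viewed inside $H^*$. Then $K_0,K_{-\eta}\in\mathcal G$, and (C3) holds because $f$ is submodular.

For (C1), $\mathbb E[e^{L(G\setminus H^*)}\mid H^*]=1$. The fraction of copies of a template $T$ that contain a given $F$ is $N(F,T)/N(F)$. So the copies of $T$ whose intersection with $H^*$ is $F$ contribute at most $N(F,T)\le e^D$ to the expected sum in (C1). There are at most $e^D$ such intersections for each template. The expected sum is thus at most $3|\mathcal C|e^{2D}\le e^{2B}$.

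For (C2), let $\Lambda=\sum_{G\cong H}e^{\Psi(G)}$, the density of $Y$ when the topology is $H$. Under $P_\emptyset$, the copies of each template contribute one to the expectation of $\sum_{G\in\mathcal G}e^{\Psi(G)}$. Therefore
$$\mathbb E\Big[\Lambda^{-1}\sum_{G\in\mathcal G}e^{\Psi(G)}\Big]\le3|\mathcal C|\le e^B.$$
Each of (C1) and (C2) fails with probability at most $e^{-B}$.

For $F\subseteq H^*$, we have $L(F)=\kappa|F|+\mu\sum_{e\in F}Z_e$. Given $H^*$, there are at most $e^B$ sets of the form $G\cap H^*$ with $G\in\mathcal G$. A Gaussian union bound shows that all their noise sums are at most $2\sqrt{mB}$ in absolute value, except with probability $2e^{-B}$. By Lemma 3(b), we may then take
$$\zeta=D+2\mu\sqrt{mB}=o(m\kappa).$$

Thus, with probability at least $1-4e^{-B}$, both (4) and (5) hold with right side $o(m)$. Since $|\hat G|\le m$, (4) proves part (a). The posterior given $H$ is $e^{\Psi(G)}/\Lambda$ on the copies of $H$, so (5) and Lemma 2 prove part (b). All bounds are uniform over $\mathcal C$. $\square$

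### A4. Proof of Theorem 3

We use the point-mass case of the identity of Verdú (2010). Let $\Pi$ be a distribution on a finite set of vectors, with $\Pi(x)>0$. Let $\hat x_s$ be its posterior mean computed from $\sqrt s\,x+Z$, where $Z$ is standard Gaussian. Then

$$\frac12\int_0^\infty\mathbb E\|x-\hat x_s\|^2\,ds=\log\frac1{\Pi(x)}. \tag{10}$$

For completeness, observe $sx+W_s$ with $W$ a Brownian motion, and let $\Pi_s$ be the posterior. Itô's formula gives
$$d\log\Pi_s(x)=\tfrac12\|x-\hat x_s\|^2ds+\langle x-\hat x_s,dW_s\rangle.$$
Using $\log(1+z)\le\sqrt z$, we also have
$$0\le-\mathbb E\log\Pi_s(x)\le\sum_{x'\ne x}\sqrt{\Pi(x')/\Pi(x)}\,e^{-s\|x-x'\|^2/8}\to0.$$
Integration proves (10).

Now let $\Pi$ choose $H$ uniformly from $\mathcal C$ and place it uniformly, identifying graphs with indicator vectors. Let $M_H(\kappa)$ be the mean squared error of this posterior mean when the true topology is $H$. By (10),

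$$\int_0^\infty M_H(\kappa)\,d\kappa=\log|\mathcal C|+\log N(H). \tag{11}$$

The assumptions imply $D=o(v\log n)$. Both terms on the right of (11) are $O(v\log n)$, since $|\mathcal C|\le n^{2m}$ and $N(H)\le n^v$.

*Lower bound.* For indicator vectors, Hamming loss equals squared error. The posterior mean minimizes average squared error, so the error of any procedure, averaged over $H$, is at least the average of $M_H$. Equations (8) and (11) and Lemma 3(b) give $\operatorname{Reg}(\mathcal C)\ge\log|\mathcal C|-D$.

*Upper bound.* Put $\tau=\sqrt{\log n}$. For $\kappa\le\tau$, report no edges. This contributes at most $m\tau$ to the integrated error.

For $\kappa>8\log n$, report the edges with $Y_e>\mu/2$. The expected error is at most $n^2e^{-\kappa/4}$, whose integral over this range is at most 4.

In the remaining range, draw an independent standard Gaussian vector $Z'$ and form
$$Y'=\sqrt{1-\tau/\kappa}\;Y+\sqrt{\tau/\kappa}\;Z',\qquad Y''=\sqrt{\tau/\kappa}\;Y-\sqrt{1-\tau/\kappa}\;Z'.$$
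Given $H^*$, these are independent experiments with strengths $\kappa-\tau$ and $\tau$. Retain the edges whose posterior probability under $\Pi$, given $Y'$, is at least $1/\tau$. Among those, report the edges with $Y''_e>\sqrt{\tau/2}$.

Each true edge discarded at the first stage contributes at least $(1-1/\tau)^2$ to the squared error of the posterior mean. At most $m\tau$ edges are retained, and each is misclassified at the second stage with probability at most $e^{-\tau/4}$. The expected error is therefore at most
$$(1-1/\tau)^{-2}M_H(\kappa-\tau)+m\tau e^{-\tau/4}.$$
By (11), the total integrated error is at most $\log|\mathcal C|+\log N(H)+o(v\log n)$, uniformly in $H$. Subtracting (8) and using Lemma 3(b) proves the formula for $\operatorname{Reg}(\mathcal C)$.

*Free adaptation.* If $\log|\mathcal C|=o(v\log n)$, Theorem 2 applies at every $\kappa=r\log n$, so adaptation is free.

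Conversely, suppose adaptation is free, and let a bar denote the average over $H\in\mathcal C$. Fix $\varepsilon\in(0,1)$. For each $r\in(0,8]$, optimality of the posterior mean gives
$$\overline{M_H}(r\log n)\le\overline{\#\{e:\ell_e>(1-\varepsilon)r\log n\}}+o(m).$$
Also $\overline{M_H}\le m$, and the integral of $\overline{M_H}$ beyond $8\log n$ is at most 4. Bounded convergence, (8) and (11) yield
$$\log|\mathcal C|+\overline{\log N(H)}\le(1-\varepsilon)^{-1}\,\overline{f(H)}+o(v\log n).$$
Since $f(H)\le v\log n$, Lemma 3(b) gives
$$\limsup_{n\to\infty}\frac{\log|\mathcal C|}{v\log n}\le\frac{\varepsilon}{1-\varepsilon}.$$
Letting $\varepsilon\downarrow0$ completes the proof. $\square$
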